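# The sum formula for enlargements of monotone operators: an intrinsic criterion and the 3-monotone case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boţ and Csetnek characterized the sum formula for enlargements of two maximal monotone operators by a closedness condition on a prescribed pair of representative functions. We extend their theorem and, admitting all representative functions of the product operator, obtain a criterion which involves only the operators. For 3-monotone operators on a reflexive Banach space whose domains have a nonempty bounded intersection, this criterion is equivalent to the maximality of the sum. In a Hilbert space, after a positive multiple of the identity is added to each of two 3-monotone operators, a suitable representative function gives the formula on the common domain for every ε > 0, with no regularity condition. In finite dimensions this last result holds with one representative function for each summand.

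**Key Words.** monotone operator, 3-monotone operator, representative function, enlargement, closedness condition

**AMS subject classification.** 47H05, 46N10, 49N15

## 1 Introduction and motivation

Let $f,g$ be proper, convex and lower semicontinuous functions on a real Banach space $X$, with intersecting domains. By a theorem of Burachik and Jeyakumar [8], the equality

$$\partial_\varepsilon(f+g)(x)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\big(\partial_{\varepsilon_1}f(x)+\partial_{\varepsilon_2}g(x)\big)\tag{1}$$

holds for all $\varepsilon\ge0$ and $x\in X$ exactly when $\operatorname{epi}(f^*)+\operatorname{epi}(g^*)$ is weak* closed.

Boţ and Csetnek [3, Theorem 11] carried this over to maximal monotone operators $S,T$ with representative functions $h_S,h_T$. With $h(x,x^*)=(h_S\Box_2h_T)^*(x^*,x)$, and in the notation recalled below, they proved that

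$$(S+T)^\varepsilon_h(x)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\big(S^{\varepsilon_1}_{h_S^*}(x)+T^{\varepsilon_2}_{h_T^*}(x)\big)\tag{2}$$

holds for all $\varepsilon\ge0$ and $x\in X$ if and only if $h_S^*$ and $h_T^*$ satisfy a closedness condition. Related conditions were later used for surjectivity [4] and for parallel sums [5].

In this theorem the representative functions are prescribed. It does not say which operators admit a good choice, or how to find one. Moreover, in reflexive spaces the closedness condition implies that $S+T$ is maximal [3, Theorem 10], but the converse is false, even for bounded domains [2, Example 5.2].

The right-hand side of (2) is the image under addition of an enlargement of $S\times T$, the one defined by the separable function $h_S\oplus h_T$. We admit all representative functions of $S\times T$ and prove the following for operators with intersecting domains.

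1. Some representative function of $S\times T$ gives the sum formula if and only if one inclusion, determined by $S$ and $T$, holds. An explicit function then does so (Theorem 6). This follows from Theorem 4, which contains [3, Theorem 11]. It covers operators for which the condition of [3] fails for every pair $(h_S,h_T)$ (Example 8).
2. If $S,T$ are 3-monotone, $X$ is reflexive and the common domain is bounded, the criterion is equivalent to the maximality of $S+T$. The formula for $\varepsilon=0$ then implies the formula for all $\varepsilon$ (Theorem 6 and Corollary 7).
3. If $X$ is a Hilbert space and $S-\mu I$, $T-\mu I$ are maximal monotone and 3-monotone for some $\mu>0$, no regularity condition is needed for $\varepsilon>0$ and $x$ in the common domain. In finite dimensions we obtain (2) itself at these $\varepsilon$ and $x$, for an explicit pair $(h_S,h_T)$ (Theorem 9).

For subdifferentials, the relation between exact and approximate sum rules was studied in [11]. The qualification-free rule of Hiriart-Urruty and Phelps [12] involves closures, and that of Scott [13] restricts the functions to an affine subspace. Theorem 9 borrows the idea of such a restriction from facial reduction, but its enlargements belong to the original operators, and no closure appears in the formula.

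## 2 An interpolation result for the closedness condition

Throughout, $X$ and $Y$ are real Banach spaces, $A:X\to Y$ is linear and continuous, and $Y$ is viewed as a subspace of $Y^{**}$. Lower semicontinuity refers to the norm topology. We write $\delta_C$ for the indicator function of $C$, $f^*$ for the conjugate of $f$, and $\operatorname{cl}\operatorname{co}f$ for its lower semicontinuous convex hull, which has the same conjugate.

We call $H:Y\times Y^*\to\overline{\mathbb R}$ *admissible* if it is proper, convex, lower semicontinuous and finite at some point of $A(X)\times Y^*$. Put

$$h_H(x,x^*)=\sup_{u\in X,\ v^*\in Y^*}\{\langle x^*,u\rangle+\langle v^*,Ax\rangle-H(Au,v^*)\},\tag{3}$$

$$E(H)=\{(A^*y^*,y^{**},r):H^*(y^*,y^{**})\le r\},\qquad D=X^*\times A(X)\times\mathbb R.$$

The closure of $E(H)$ is taken in $(X^*,\omega(X^*,X))\times(Y^{**},\omega(Y^{**},Y^*))\times\mathbb R$. As in [3], $E(H)$ is *closed regarding* $D$ if $\operatorname{cl}(E(H))\cap D\subseteq E(H)$.

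**Lemma 1** *If $H$ is admissible, then $(x^*,Ax,r)\in\operatorname{cl}(E(H))$ if and only if $h_H(x,x^*)\le r$.*

**Proof.** Let $\phi$ be a proper, convex and lower semicontinuous function of two variables, with $\phi(\cdot,0)$ proper. By [3, Lemma 1], the epigraph of $(\phi(\cdot,0))^*$ is the weak* closure of $\{(z^*,r):\phi^*(z^*,w^*)\le r\text{ for some }w^*\}$.

Take $\phi(z,w)=H(\Lambda z+w)$, where $\Lambda(u,v^*)=(Au,v^*)$. Then $\phi^*(z^*,w^*)=H^*(w^*)+\delta_{\{0\}}(z^*-\Lambda^*w^*)$, so $\operatorname{epi}((H\circ\Lambda)^*)=\operatorname{cl}(E(H))$. Finally, $(H\circ\Lambda)^*(x^*,Ax)=h_H(x,x^*)$. ■

The next result decides whether an order interval of functions contains one that satisfies the closedness condition.

**Theorem 2** *Let $H$ be admissible, let $K\ge H$ be proper, convex and lower semicontinuous, and define*

$$H_K=\operatorname{cl}\operatorname{co}\min\{K,\ H+\delta_{A(X)\times Y^*}\}.$$

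*Then $H_K$ is admissible, $H\le H_K\le K$, $h_{H_K}=h_H$, and*

$$H_K^*(y^*,Ax)=\max\{K^*(y^*,Ax),\ h_H(x,A^*y^*)\}\quad\text{for all }x\in X,\ y^*\in Y^*.\tag{4}$$

*Moreover, the following statements are equivalent:*

*(i) $\operatorname{cl}(E(H))\cap D\subseteq E(K)$;*

*(ii) whenever $h_H(x,x^*)<+\infty$, there is $y^*\in Y^*$ with $A^*y^*=x^*$ and $K^*(y^*,Ax)\le h_H(x,x^*)$;*

*(iii) $E(H_K)$ is closed regarding $D$;*

*(iv) $E(H')$ is closed regarding $D$ for some admissible $H'$ with $H\le H'\le K$.*

**Proof.** The function $H$ is a convex and lower semicontinuous minorant of the minimum that defines $H_K$. Hence $H\le H_K\le K$, and $H_K=H$ on $A(X)\times Y^*$. It follows that $H_K$ is admissible and $h_{H_K}=h_H$. By (3),

$$(H+\delta_{A(X)\times Y^*})^*(y^*,Ax)=h_H(x,A^*y^*).$$

Since conjugation turns a minimum into a maximum, (4) follows.

Lemma 1 and $h_H>-\infty$ give (i)⇔(ii). Assume (ii) and let $(x^*,Ax,r)\in\operatorname{cl}(E(H_K))$. Lemma 1, applied to $H_K$, gives $h_H(x,x^*)\le r$. For the element $y^*$ supplied by (ii), formula (4) gives $H_K^*(y^*,Ax)\le r$. This proves (iii), which implies (iv).

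If $H'$ is as in (iv), then $E(H)\subseteq E(H')\subseteq E(K)$. Therefore $\operatorname{cl}(E(H))\cap D\subseteq E(H')\subseteq E(K)$, which is (i). ■

**Remark 1** By the *sum setting* we mean $Y=X\times X$ and $Ax=(x,x)$, so that $A^*(u^*,v^*)=u^*+v^*$. For functions $h_1,h_2$ on $X\times X^*$ write

$$(h_1\oplus h_2)(u,v,u^*,v^*)=h_1(u,u^*)+h_2(v,v^*),$$

$$(h_1\Box_2h_2)(x,x^*)=\inf_{u^*\in X^*}\{h_1(x,u^*)+h_2(x,x^*-u^*)\}.$$

If $H=h_1\oplus h_2$, then $h_H(x,x^*)=(h_1\Box_2h_2)^*(x^*,x)$, and closedness of $E(H)$ regarding $D$ is condition (i) of [3, Theorem 11].

We shall also use a theorem of Simons and Zălinescu [14, Theorem 4.2]. Suppose that $h_1,h_2$ are proper, convex and lower semicontinuous, $h_1\Box_2h_2>-\infty$, and $\bigcup_{\lambda>0}\lambda(\operatorname{pr}_X\operatorname{dom}h_1-\operatorname{pr}_X\operatorname{dom}h_2)$ is a closed linear subspace. Then

$$(h_1\Box_2h_2)^*(x^*,x)=\min_{u^*\in X^*}\{h_1^*(u^*,x)+h_2^*(x^*-u^*,x)\}.\tag{5}$$

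The following lemma, needed in Section 4, extends two affine minorants from an affine subspace to the whole space while keeping their sum fixed.

**Lemma 3** *Let $C_1,C_2$ be convex subsets of a Hilbert space $X$. Suppose that $C=C_1\cap C_2$ has nonempty interior relative to its closed affine hull $L$, and let $x\in C$ and $V=L-x$. For $i=1,2$, let $P_i$ be proper, lower semicontinuous and strongly convex, with $x\in\operatorname{dom}P_i\subseteq C_i$, and put*

$$\Phi_i(u)=\sup_{y\in X}\{\langle u,y-x\rangle-P_i(y)\}.\tag{6}$$

*If $u_i\in X$ and $\varepsilon_i>\Gamma_i:=\sup_{y\in L}\{\langle u_i,y-x\rangle-P_i(y)\}$, then there is $w\in V^\perp$ such that $\Phi_1(u_1+w)<\varepsilon_1$ and $\Phi_2(u_2-w)<\varepsilon_2$.*

**Proof.** Let $y_i\in C_i$ satisfy $y_1-y_2\in V$, and let $e$ be a relative interior point of $C$. For small $t>0$ the point $e'=e+\frac{t}{1-t}(y_1-y_2)$ lies in $C$. Thus

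$$(1-t)e+ty_1=(1-t)e'+ty_2\in C_1\cap C_2\subseteq L,$$

and consequently $y_1,y_2\in L$.

By strong convexity of $P_i$, the functions $\Phi_i$ are finite and continuous. The orthogonal complement of $\{(w,-w):w\in V^\perp\}$ is $\{(z_1,z_2):z_1-z_2\in V\}$. Fenchel's duality theorem and the preceding observation therefore give

$$\inf_{w\in V^\perp}\{\Phi_1(u_1+w)+\Phi_2(u_2-w)\}=\sup_{y_1-y_2\in V}\ \sum_{i=1}^2\big(\langle u_i,y_i-x\rangle-P_i(y_i)\big)=\Gamma_1+\Gamma_2.$$

For every $w\in V^\perp$ we have $\Phi_1(u_1+w)\ge\Gamma_1$ and $\Phi_2(u_2-w)\ge\Gamma_2$. It suffices to choose $w$ for which the sum exceeds its infimum by less than $\min_i(\varepsilon_i-\Gamma_i)$. ■

## 3 Monotone operators and an intrinsic criterion

Let $M:Y\rightrightarrows Y^*$ be maximal monotone, with graph $G(M)$, and let $c$ denote the duality product. A *representative function* of $M$ is a convex and lower semicontinuous function $H\ge c$ on $Y\times Y^*$ which equals $c$ on $G(M)$. Two examples are the Fitzpatrick function

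$$\varphi_M(y,y^*)=\sup_{(b,b^*)\in G(M)}\{\langle y^*,b\rangle+\langle b^*,y-b\rangle\}$$

and $\psi_M=\operatorname{cl}\operatorname{co}(c+\delta_{G(M)})$. They are related by $\psi_M^*(y^*,y)=\varphi_M(y,y^*)$. Every representative function satisfies $\varphi_M\le H\le\psi_M$ and $H^*(y^*,y)\ge\langle y^*,y\rangle$, with equality in the latter exactly on $G(M)$ (see [9] and [3, Proposition 9]).

For $\varepsilon\ge0$ put

$$M^\varepsilon_{H^*}(y)=\{y^*:H^*(y^*,y)\le\langle y^*,y\rangle+\varepsilon\}.$$

The largest of these sets, obtained for $H=\psi_M$, is the enlargement of Burachik, Iusem and Svaiter [7]:

$$M^\varepsilon(y)=\{y^*:\langle y^*-b^*,b-y\rangle\le\varepsilon\text{ for all }(b,b^*)\in G(M)\}.$$

We work with the composition $R=A^*MA$ and, for a function $h$ on $X\times X^*$, write

$$R_h^\varepsilon(x)=\{x^*:h(x,x^*)\le\langle x^*,x\rangle+\varepsilon\}.$$

In the sum setting, $M=S\times T$ gives $R=S+T$. Restricting the supremum in (3) to $(Au,v^*)\in G(M)$ shows that

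$$h_H\ge\varphi_R\quad\text{for every representative function }H\text{ of }M.\tag{7}$$

**Theorem 4** *Let $H\le K$ be representative functions of $M$, with $H$ admissible, and let $h=h_H$. Then, for all $\varepsilon\ge0$ and $x\in X$,*

$$A^*M^\varepsilon_{H_K^*}(Ax)=R^\varepsilon_h(x)\cap A^*M^\varepsilon_{K^*}(Ax).\tag{8}$$

*Statements (i)–(iv) of Theorem 2 are equivalent to each of the following:*

*(v) $R_h^\varepsilon(x)\subseteq A^*M^\varepsilon_{K^*}(Ax)$ for all $\varepsilon\ge0$ and $x\in X$;*

*(vi) $R_h^\varepsilon(x)=A^*M^\varepsilon_{H_K^*}(Ax)$ for all $\varepsilon\ge0$ and $x\in X$.*

**Proof.** Since $H\le H_K\le K$, the function $H_K$ represents $M$. Formula (4) gives (8), and hence (v)⇔(vi). Statement (ii) of Theorem 2 implies (v), because $\langle y^*,Ax\rangle=\langle A^*y^*,x\rangle$.

Assume (v). If $h(x,x^*)\le\langle x^*,x\rangle$, the case $\varepsilon=0$ gives $x^*\in R(x)$, and then $h(x,x^*)\ge\langle x^*,x\rangle$ by (7). Thus $h\ge c$. Whenever $h(x,x^*)$ is finite, we can apply (v) with $\varepsilon=h(x,x^*)-\langle x^*,x\rangle$. This gives (ii). ■

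**Remark 2** If $K=H$, then $H_K=H$. In the sum setting with $K=H=h_S\oplus h_T$, the equivalence (iii)⇔(vi) is therefore [3, Theorem 11]. The argument for $h\ge c$ is taken from its proof.

An operator $M$ is *3-monotone* if

$$\langle b^*,d-b\rangle+\langle d^*,a-d\rangle+\langle a^*,b-a\rangle\le0$$

for all $(a,a^*),(b,b^*),(d,d^*)\in G(M)$. This property passes to sums and products. It holds for subdifferentials, and also for other operators, such as the rotation of the plane by $\pi/3$ (see [1]). Taking the supremum over $(d,d^*)$ gives

$$\varphi_M(a,b^*)\le\langle b^*,b\rangle+\langle a^*,a-b\rangle\quad\text{for all }(a,a^*),(b,b^*)\in G(M).\tag{9}$$

This estimate goes back, in other notation, to Brézis and Haraux [6].

**Lemma 5** *Let $M$ be 3-monotone, $u\in X$ and $y^*\in M(Au)$. Then $\varphi_M(Ax,y^*)\le h_{\varphi_M}(x,A^*y^*)$ for every $x\in X$.*

**Proof.** For $(b,b^*)\in G(M)$, formulas (3) and (9) give

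$$h_{\varphi_M}(x,A^*y^*)\ge\langle y^*,Au\rangle+\langle b^*,Ax\rangle-\varphi_M(Au,b^*)\ge\langle y^*,b\rangle+\langle b^*,Ax-b\rangle.$$

Take the supremum over $(b,b^*)$. ■

We come to the main result. It uses two functions determined by $M$ and $A$:

$$\hat h=h_{\varphi_M},\qquad \hat H=\operatorname{cl}\operatorname{co}\min\{\psi_M,\ \varphi_M+\delta_{A(X)\times Y^*}\}.$$

**Theorem 6** *Let $M$ be maximal monotone and let $R=A^*MA$ have nonempty domain. Then $\hat H$ is a representative function of $M$, $h_{\hat H}=\hat h$, and the following statements are equivalent:*

*(i) $E(H)$ is closed regarding $D$ for some representative function $H$ of $M$;*

*(ii) for some representative function $H$ of $M$, $R^\varepsilon_{h_H}(x)=A^*M^\varepsilon_{H^*}(Ax)$ for all $\varepsilon\ge0$ and $x\in X$;*

*(iii) $R^\varepsilon_{\hat h}(x)\subseteq A^*M^\varepsilon(Ax)$ for all $\varepsilon\ge0$ and $x\in X$;*

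*(iv) $R^\varepsilon_{\hat h}(x)=A^*M^\varepsilon_{\hat H^*}(Ax)$ for all $\varepsilon\ge0$ and $x\in X$.*

*If $M$ is 3-monotone, the two sides of (iv) always have the same intersection with the range of $R$. In particular, (i)–(iv) then hold whenever $R$ is surjective.*

*Suppose that $M$ is 3-monotone, $X$ is reflexive, and $R$ has bounded domain or is strongly monotone. Then (i)–(iv) are also equivalent to each of the following:*

*(v) the equality in (iv) holds for $\varepsilon=0$ and all $x\in X$;*

*(vi) $R$ is maximal monotone.*

**Proof.** As $\operatorname{dom}R\ne\emptyset$, every representative function of $M$ is admissible. Theorem 4 with $K=H$ gives (i)⇔(ii). The representative functions are exactly the convex and lower semicontinuous functions between $\varphi_M$ and $\psi_M$. Theorems 2 and 4, with $H=\varphi_M$ and $K=\psi_M$, therefore give the assertions about $\hat H$ and the equivalences (i)⇔(iii)⇔(iv).

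Let $M$ be 3-monotone and let $x^*\in R^\varepsilon_{\hat h}(x)$ belong to the range of $R$. Write $x^*=A^*y^*$ with $y^*\in M(Au)$. By Lemma 5,

$$\varphi_M(Ax,y^*)\le\hat h(x,x^*)\le\langle y^*,Ax\rangle+\varepsilon.$$

Thus $y^*\in M^\varepsilon(Ax)$, and (8) proves the assertion about the range.

On a reflexive space, a maximal monotone operator which has bounded domain or is strongly monotone is surjective [15, Chapter 32]. Hence (vi)⇒(iv), while (iv)⇒(v) is immediate.

Assume (v). It says that $\{\hat h\le c\}=G(R)$. By (7), $\hat h\ge c$, with equality exactly on $G(R)$. The function

$$\ell(u,w^*)=\inf\{\varphi_M(Au,v^*):A^*v^*=w^*\}$$

is proper and convex, satisfies $\ell\ge c$, and has $\ell^*(x^*,x)=\hat h(x,x^*)$. Since $c$ is continuous, $\operatorname{cl}\ell\ge c$. By reflexivity,

$$\hat h^*(x^*,x)=(\operatorname{cl}\ell)(x,x^*)\ge\langle x^*,x\rangle.$$

By [10, Theorem 3.1], if $X$ is reflexive and a convex, lower semicontinuous function on $X\times X^*$ and its conjugate both majorize the duality product, then the set where the function equals $c$ is maximal monotone. This proves (vi). ■

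In the sum setting we have $\varphi_{S\times T}=\varphi_S\oplus\varphi_T$, and Theorem 6 takes the following form.

**Corollary 7** *Let $S,T:X\rightrightarrows X^*$ be maximal monotone with intersecting domains, and let $\hat h(x,x^*)=(\varphi_S\Box_2\varphi_T)^*(x^*,x)$. There is a representative function $H$ of $S\times T$ such that*

$$(S+T)^\varepsilon_{h_H}(x)=\{u^*+v^*:(u^*,v^*)\in(S\times T)^\varepsilon_{H^*}(x,x)\}\tag{10}$$

*for all $\varepsilon\ge0$ and $x\in X$ if and only if*

$$(S+T)^\varepsilon_{\hat h}(x)\subseteq\bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\big(S^{\varepsilon_1}(x)+T^{\varepsilon_2}(x)\big)\tag{11}$$

*for all $\varepsilon\ge0$ and $x\in X$. In this case one can take $H=\hat H$. If $X$ is reflexive, $S,T$ are 3-monotone and $\operatorname{dom}S\cap\operatorname{dom}T$ is bounded, these statements hold if and only if $S+T$ is maximal monotone.*

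**Remark 3** Since $h_H\le\hat h$ and $M^\varepsilon_{H^*}\subseteq M^\varepsilon$, equality (10) at a single pair $(\varepsilon,x)$ implies (11) at that pair.

Part (a) of the next example shows that (11) is strictly weaker than the existence of a pair satisfying the condition of [3]. Part (b) shows that 3-monotonicity cannot be omitted. An example of the latter kind in $\ell^2$ is [2, Example 5.2]. Ours is three-dimensional and includes strongly monotone operators.

**Example 8** Let $X=\mathbb R^3$ and $e=(1,0,0)$, and write $N_C$ for the normal cone operator of $C$. For $n\ge1$ put $\sigma_n=(-1)^n$, $t_n=4^{-n}$ and

$$a_n=(\sigma_n,t_n,t_n^2),\qquad a_n^*=(-\sigma_n,2t_n^{-1},-t_n^{-2}).$$

Then $\langle a_n^*,a_n\rangle=0$ and $\langle a_n^*-se,a_n-se\rangle=s^2$ for $s\in\mathbb R$. For $n<k$ and $\rho=t_n/t_k\ge4$,

$$\langle a_n^*-a_k^*,a_n-a_k\rangle=2\sigma_n\sigma_k-2+(\rho-1)^2+(\rho^{-1}-1)^2>0.$$

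Hence there is a maximal monotone operator $B$ whose graph contains all $(a_n,a_n^*)$ and all $(se,se)$. Letting $n\to\infty$ through even and through odd values gives

$$\varphi_B(se,v)\ge|v_1-s|\quad\text{for all }s\in\mathbb R,\ v\in\mathbb R^3.\tag{12}$$

(a) Take $L=\mathbb Re$, $S=B$ and $T=I+N_L$. Then $\varphi_T(y,v)=\frac14(y_1+v_1)^2+\delta_L(y)$, and

$$\hat h(x,x^*)=\sup_{y,v,v'}\{\langle x^*,y\rangle+\langle v+v',x\rangle-\varphi_B(y,v)-\varphi_T(y,v')\}.$$

Choosing $y=v=0$ and $v'\in L^\perp$ shows that $\hat h(x,x^*)=+\infty$ for $x\notin L$. For $x=\xi e$, choose $y=v=se$ and $v'=(2\xi-s)e$, with $s=x_1^*/2$. We obtain

$$\hat h(x,x^*)-\langle x^*,x\rangle\ge\tfrac14(x_1^*-2\xi)^2=\varphi_T(x,x^*-x)-\langle x^*-x,x\rangle.$$

Since $x\in S(x)$, inclusion (11) holds for all $\varepsilon$ and $x$. So does (10), with $H=\hat H$.

Suppose that some pair $(h_S,h_T)$ satisfies the closedness condition of [3]. Put

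$$p(y)=\inf_v\{h_S(y,v)-v_1\},\qquad q(y)=\inf_v\{h_T(y,v)-v_1\}.$$

These convex functions are proper and finite on $L$, because both graphs contain all $(se,se)$. Also, $q=+\infty$ off $L$. Thus $p+q$ has a subgradient $x^*$ at $-e$.

By Theorem 2(ii), with $K=H=h_S\oplus h_T$, there is $u$ such that $p^*(u)+q^*(x^*-u)\le(p+q)^*(x^*)$. The Young–Fenchel inequality then forces $p^*(u)+p(-e)=-u_1$. But (12) gives $p(-e)\ge1$ and

$$p^*(u)=h_S^*(u,e)\ge\varphi_B(e,u)\ge1-u_1,$$

a contradiction.

(b) Take $\Sigma=[-e,e]$, $0\le\mu<1/4$, $S=B+\mu I$ and $T=N_\Sigma+\mu I$. The sum extends the maximal monotone operator $(1+2\mu)I+N_\Sigma$, so it equals this operator. In particular, it is maximal and has bounded domain.

For even $n$, we have $(a_n,a_n^*+\mu a_n)\in G(S)$ and $(e,(\mu-1)e-a_n^*)\in G(T)$. Put $x^*=(2\mu-1)e$. The corresponding points of $E(\varphi_{S\times T})$ converge to $(x^*,(e,e),2\mu)$. Lemma 1 gives $\hat h(e,x^*)\le2\mu$, that is, $x^*\in(S+T)^1_{\hat h}(e)$.

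Now let $u\in S^{\varepsilon_1}(e)$ and $v\in T^{\varepsilon_2}(e)$ satisfy $u+v=x^*$. Testing with $(a_n,a_n^*+\mu a_n)$ for odd $n\to\infty$ gives $\varepsilon_1\ge1-2u_1-2\mu$. Testing with $(-e,-\mu e)\in G(T)$ gives $\varepsilon_2\ge-2v_1-2\mu$. Hence $\varepsilon_1+\varepsilon_2\ge3-8\mu>1$. By Remark 3, (10) fails at $\varepsilon=1$, $x=e$, for every representative function of $S\times T$.

## 4 The sum formula without a regularity condition

In this section $X$ is a real Hilbert space, identified with its dual. Let $B_1,B_2$ be maximal monotone and 3-monotone operators with intersecting domains. Fix $\mu>0$ and put $S_i=B_i+\mu I$. Define

$$F_i(y,v)=\inf_{w\in X}\Big\{\varphi_{B_i}(y,v-w)+\frac\mu2\|y\|^2+\frac1{2\mu}\|w\|^2\Big\}.$$

The function $F_i$ is convex and majorizes $c$, and the choice $w=\mu y$ shows that it equals $c$ on $G(S_i)$. It is also lower semicontinuous. Indeed, $\varphi_{B_i}$ has a continuous affine minorant, so along a convergent sequence in a sublevel set of $F_i$ the almost minimizing elements $w$ stay bounded, and one can pass to a weak limit. Thus $F_i$ is a representative function of the maximal monotone operator $S_i$. Put

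$$h(x,x^*)=(F_1\Box_2F_2)^*(x^*,x),\qquad C_i=\operatorname{pr}_X\operatorname{dom}\varphi_{B_i}=\operatorname{pr}_X\operatorname{dom}F_i,\qquad C=C_1\cap C_2.$$

**Theorem 9** *Under these assumptions, the following statements hold.*

*(a) There is a representative function $H$ of $S_1\times S_2$, with $h_H=h$, such that (10) holds for $S_1,S_2$, for all $\varepsilon>0$ and all $x\in\operatorname{dom}S_1\cap\operatorname{dom}S_2$.*

*(b) Suppose that $C$ has nonempty interior relative to its closed affine hull $L$, as is always the case in finite dimensions. Then*

$$h_i=\operatorname{cl}\operatorname{co}\min\{\psi_{S_i},\ F_i+\delta_{L\times X}\}$$

*is a representative function of $S_i$, $h_1\Box_2h_2=F_1\Box_2F_2$, and*

$$(S_1+S_2)^\varepsilon_h(x)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\big((S_1)^{\varepsilon_1}_{h_1^*}(x)+(S_2)^{\varepsilon_2}_{h_2^*}(x)\big)\tag{13}$$

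*for all $\varepsilon>0$ and all $x\in\operatorname{dom}S_1\cap\operatorname{dom}S_2$.*

**Proof.** Fix such $\varepsilon$ and $x$, and choose $b_i\in B_i(x)$. Define

$$r_i(y)=\varphi_{B_i}(y,b_i)-\langle b_i,x\rangle,\qquad P_i(y)=r_i(y)+\mu\langle y,y-x\rangle,$$

$$p_i(y)=\inf_v\{F_i(y,v)-\langle v,x\rangle\}=\inf_v\{\varphi_{B_i}(y,v)-\langle v,x\rangle\}+\frac\mu2\big(\|y\|^2-\|x\|^2\big).$$

The last infimum lies between $\langle b_i,y-x\rangle$ and $r_i(y)$. Consequently, $p_i(x)=P_i(x)=0$ and

$$\langle b_i+\mu x,y-x\rangle\le p_i(y)\le P_i(y)-\frac\mu2\|y-x\|^2\quad\text{for all }y\in X.\tag{14}$$

The function $p_i-\frac\mu2\|\cdot\|^2$ is convex and has domain $C_i$. The function $P_i$ is lower semicontinuous and strongly convex, with domain contained in $C_i$.

Let $\Phi_i$ be given by (6). It is nonnegative, finite and continuous. By (9), $P_i(a)\le\langle a^*+\mu a,a-x\rangle$ for every $(a,a^*)\in G(B_i)$. Therefore

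$$\varphi_{S_i}(x,u)-\langle u,x\rangle\le\Phi_i(u)\quad\text{for all }u\in X.\tag{15}$$

Now take $x^*\in(S_1+S_2)_h^\varepsilon(x)$. This means that

$$\gamma:=h(x,x^*)-\langle x^*,x\rangle=\sup_{y\in C}\{\langle x^*,y-x\rangle-p_1(y)-p_2(y)\}\le\varepsilon.\tag{16}$$

(a) Fenchel's duality theorem gives

$$\inf_u\{\Phi_1(u)+\Phi_2(x^*-u)\}=\max_y\{\langle x^*,y-x\rangle-P_1(y)-P_2(y)\}.$$

If the maximizer $y$ is $x$, the value is $0$. Otherwise, by (14), it is at most $\gamma-\mu\|y-x\|^2$. In both cases it is smaller than $\varepsilon$. By (15), there is $u$ with $(u,x^*-u)\in(S_1\times S_2)^\varepsilon(x,x)$. Formula (8) now proves (a), with $H=(F_1\oplus F_2)_K$ and $K=\psi_{S_1\times S_2}$.

(b) As in Theorem 2, we have $F_i\le h_i\le\psi_{S_i}$ and $h_i=F_i$ on $L\times X$. So $h_i$ represents $S_i$. The two partial inf-convolutions agree on $L\times X$ and are both $+\infty$ elsewhere. Moreover,

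$$h_i^*(u,x)-\langle u,x\rangle=\max\{\varphi_{S_i}(x,u)-\langle u,x\rangle,\ g_i(u)\},\tag{17}$$

where $g_i(u)=\sup_{y\in L}\{\langle u,y-x\rangle-p_i(y)\}\ge0$. The inclusion "⊇" in (13) follows from (8) with $K=H=h_1\oplus h_2$. It remains to decompose $x^*$.

Put $V=L-x$. The set $(C_1\cap L)-(C_2\cap L)$ is a neighbourhood of $0$ in $V$, so (5) applies to the functions $F_i+\delta_{L\times X}$. It yields $u_1,u_2$ such that

$$u_1+u_2=x^*,\qquad\gamma_1+\gamma_2=\gamma,\qquad\text{where }\gamma_i=g_i(u_i).$$

We claim that $\gamma_1$ and $\gamma_2$ are both zero or both positive. Suppose that $\gamma_1=0$. Then $x$ minimizes $p_1-\langle u_1,\cdot-x\rangle$ on $L$, and strong convexity gives

$$p_1(y)-\langle u_1,y-x\rangle\ge\frac\mu2\|y-x\|^2\quad\text{for }y\in L.$$

Let $(y_n)$ be a maximizing sequence in (16). Since $\gamma=\gamma_1+\gamma_2$, we have $\langle u_i,y_n-x\rangle-p_i(y_n)\to\gamma_i$ for both $i$. For $i=1$ this forces $y_n\to x$. For $i=2$ the first inequality in (14) then gives $\gamma_2\le0$. The claim follows by symmetry.

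Put $\varepsilon_i=\gamma_i+(\varepsilon-\gamma)/2$. Then $\varepsilon_1+\varepsilon_2=\varepsilon$ and $\varepsilon_i\ge\gamma_i$. By the claim and $\varepsilon>0$, both $\varepsilon_i$ are positive. The supremum

$$\Gamma_i=\sup_{y\in L}\{\langle u_i,y-x\rangle-P_i(y)\}$$

is attained. If it is attained at $x$, it equals $0$. Otherwise (14) gives $\Gamma_i<\gamma_i$. In either case, $\Gamma_i<\varepsilon_i$.

Lemma 3 provides $w\in V^\perp$ with $\Phi_1(u_1+w)<\varepsilon_1$ and $\Phi_2(u_2-w)<\varepsilon_2$. Adding an element of $V^\perp$ does not change the value of $g_i$. Thus (15) and (17) give

$$u_1+w\in(S_1)^{\varepsilon_1}_{h_1^*}(x),\qquad u_2-w\in(S_2)^{\varepsilon_2}_{h_2^*}(x),$$

and these two elements add up to $x^*$. ■

For a closed common domain we obtain a converse to the maximality result of [3], with the closedness condition in its original form.

**Corollary 10** *In the situation of Theorem 9(b), let $\operatorname{dom}S_1\cap\operatorname{dom}S_2$ be closed. The following statements are equivalent:*

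*(i) $S_1+S_2$ is maximal monotone;*

*(ii) $E(h_1\oplus h_2)$ is closed regarding $D$;*

*(iii) equality (13) holds for all $\varepsilon\ge0$ and $x\in X$.*

**Proof.** Theorem 4 gives (ii)⇔(iii), and Theorem 6 gives (ii)⇒(i). Assume (i) and put $R=S_1+S_2$. By (7) and maximality, $R^0_h(x)\subseteq R(x)$, which proves (13) for $\varepsilon=0$. Theorem 9 covers $\varepsilon>0$ and $x\in\operatorname{dom}R$.

For $x\notin\operatorname{dom}R$ and $\lambda>0$, let $y_\lambda=(I+\lambda R)^{-1}x$. Then

$$\varphi_R(x,x^*)-\langle x^*,x\rangle\ge\lambda^{-1}\|x-y_\lambda\|^2-\|x^*\|\,\|x-y_\lambda\|.$$

Since $x$ has positive distance from $\operatorname{dom}R$, the right-hand side tends to $+\infty$ as $\lambda\downarrow0$. By (7), the left-hand side of (13) is empty, and hence so is the right-hand side. ■

The last example shows that Theorem 9 applies when (1) fails, and that it does not extend to $\mu=0$.

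**Example 11** In $\mathbb R^3$ consider the tangent cylinders

$$Z_\pm=\{y:y_1^2+(y_2\mp1)^2\le1,\ 0\le y_3\le1\},$$

whose intersection is $\{(0,0)\}\times[0,1]$.

(a) Let $f_\pm=\delta_{Z_\pm}+\frac12\|\cdot\|^2$. Every element of the range of $\partial f_++\partial f_-$ has first coordinate $0$. This sum has bounded domain and is not surjective, so it is not maximal.

Given $\varepsilon>0$, choose $x^*=(1,0,t)$ with $(f_++f_-)^*(x^*)=\varepsilon$. Then $x^*\in\partial_\varepsilon(f_++f_-)(0)$. A decomposition as in (1) would place $x^*$ in $\partial f_+(y)+\partial f_-(y)$, where $y$ maximizes $\langle x^*,\cdot\rangle-f_+-f_-$. Thus (1) fails at $x=0$ for every $\varepsilon>0$, whereas (13) holds there by Theorem 9.

(b) Let $S=N_{Z_+}$, $T=N_{Z_-}$, $\varepsilon>0$ and $x^*=(1,0,\varepsilon)$. Since $\varphi_{N_{Z_\pm}}(y,u)=\delta_{Z_\pm}(y)+\delta_{Z_\pm}^*(u)$ (see [1]), we have $\hat h(0,x^*)=\varepsilon$. On the other hand,

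$$\delta_{Z_\pm}^*(u)=\sqrt{u_1^2+u_2^2}\pm u_2+\max\{u_3,0\}\ge u_3,$$

with strict inequality when $u_1\ne0$. Hence $\delta_{Z_+}^*(u)+\delta_{Z_-}^*(x^*-u)>\varepsilon$ for every $u$, and (11) fails at $(\varepsilon,0)$. By Remark 3, no representative function gives (10) there.

**Remark 4** By Example 8(a), the function $H$ in Corollary 7 cannot always be chosen separable. We leave open whether it can be chosen separable for all 3-monotone operators on a reflexive space whose sum is maximal and has bounded domain.
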